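# Momentum Accelerates Muon: Optimal Rates with Finite-Step Newton–Schulz Orthogonalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent training-loss guarantee for Muon on wide ReLU networks deteriorates as momentum grows, and leaves open whether momentum can accelerate Muon as it does gradient descent. We show that it can, with the five tuned Newton–Schulz steps unchanged, if the buffer is divided by the running maximum of its Frobenius norm. With Muon's default Nesterov momentum and restarts, a wide two-layer ReLU network reaches loss $\varepsilon$ in $\mathcal O(\sqrt\chi\log(1/\varepsilon))$ steps, where $\chi$ is the condition number of the tangent kernel. With a second momentum buffer, the same rate holds for every smooth strongly convex objective, where it is optimal, and the rate $\mathcal O(1/T^2)$ holds for smooth convex objectives with bounded sublevel sets. The constants depend on neither dimension nor rank. The proof treats the tuned map as the gradient of a nonconvex polynomial, and rests on a discrete chain rule that is exact on straight lines. For the usual instantaneous normalization, we prove that logarithmically many classical Newton–Schulz steps give condition-number dependence $\chi^{3/4}$.

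## 1 Introduction

Can momentum still accelerate when every update first passes through a strongly nonlinear map? Muon [1] applies five tuned Newton–Schulz steps to its normalized momentum buffer. These steps multiply very small singular values by about $485$ and a unit singular value by about $0.70$, and they do not preserve the order of the singular values. Roy and Chakraborty [2] proved that Muon nevertheless trains a wide two-layer ReLU network on $n$ samples to loss $\varepsilon$ in $\mathcal O\big(n^{3/2}/((1-\mu)\lambda_0\sqrt\varepsilon)\big)$ steps. Here $\mu$ is the momentum and $\lambda_0$ is the least kernel eigenvalue. For gradient descent on the same network, momentum replaces the condition number by its square root [3], and they ask whether Muon admits such a gain.

Existing techniques do not settle this question. The global analyses of the tuned map in [2,4,5] use its alignment with the buffer and a bound on its norm. These properties also hold for linear maps with a fixed relative error, and such errors rule out the optimal rate in the worst case [6]. Beretti et al. [7] obtain an optimal linear rate by using that a stabilized Muon behaves like momentum gradient descent near a minimizer. Ma et al. [8] prove preconditioning gains on specially structured problems. Closest in method are Hamiltonian descent [9], its counterpart for Muon [10], and dual accelerated mirror descent [11]. In these works the buffer passes through the gradient of a *convex* function, which the tuned map is not. Li and Tsuchiya [12] exploit the smoothness of classical Newton–Schulz steps under a fixed normalizer, for nonsmooth objectives.

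We use two further properties of the finite-step map: it is a gradient field, and it is a polynomial. The first gives a conserved energy in continuous time. The second allows an exact correction of that energy in discrete time, in the spirit of modified Hamiltonians [13], after which the remaining error is small enough for Nesterov momentum to absorb. Division by the current Frobenius norm destroys the first property. We therefore divide by a running maximum, a device familiar from AMSGrad [14].

**Theorem (Informal statement).** *Run Muon with its five tuned Newton–Schulz steps, Nesterov momentum and running-maximum normalization. Restart with a rescaled learning rate whenever the loss has fallen by a factor of four. Let the limiting kernel have condition number $\chi\le n/(2\lambda_0)$, and take $1-\mu=\Theta(\chi^{-1/2})$. At a polynomial width independent of $\varepsilon$, the network reaches loss $\varepsilon$ with high probability within*
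$$\mathcal O\big(\sqrt\chi\,\log(n/\varepsilon)\big)$$
*steps, for bounded labels. With one more momentum buffer, the square-root rate extends to all smooth strongly convex objectives.*

The rate for strongly convex objectives matches the lower bound for deterministic first-order methods [15]. The proof never linearizes the Newton–Schulz map at zero, and its input may range over the whole unit ball. The constants for the tuned map are very large, so the result concerns rates and does not recommend hyperparameters. It also claims no advantage over Nesterov's method. Theorem 3.3 gives a weaker acceleration with the normalization left unchanged.

## 2 Problem Setup and the Running-Maximum Update

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm and $\|\cdot\|_*$ is the nuclear norm. The backward difference of a sequence is $\partial z_t=z_t-z_{t-1}$.

### 2.1 Network and Loss

We use the model of [2]. Given unit vectors $x_1,\dots,x_n\in\mathbb R^d$, labels $y\in\mathbb R^n$ and weights $W=(w_1,\dots,w_m)\in\mathbb R^{d\times m}$, put
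$$u(W)_i=\frac1{\sqrt m}\sum_{j=1}^m a_j\max\{0,w_j^\top x_i\},\qquad e(W)=y-u(W),\qquad L(W)=\tfrac12\|e(W)\|^2.$$
The $a_j$ are fixed and uniform on $\{\pm\alpha\}$, the entries of $W^{\rm init}$ are standard Gaussian, and all are independent. The Jacobian $J(W)$ has blocks $m^{-1/2}a_j\mathbf 1\{w_j^\top x_i\ge0\}x_i^\top$. Identifying matrices with their vectorizations, the gradient is $G(W)=-J(W)^\top e(W)$.

### 2.2 Momentum and the Newton–Schulz Map

A Newton–Schulz step is a map $X\mapsto p(XX^\top)X$ with $p$ a polynomial. Any finite composition of such steps has the form $\Phi(X)=\sum_i c_i(XX^\top)^iX$. It acts on singular values through an odd polynomial, also written $\Phi$, whose degree we call $q$. The tuned map consists of five steps with $p(s)=3.4445-4.7750s+2.0315s^2$.

**Algorithm 1 (One stage of Muon with a running maximum).** Given $W_0$, a learning rate $\eta$, momenta $\mu,\nu$, a floor $\underline r>0$ and a budget $T$, set $B_{-1}=B'_{-1}=0$ and $r_{-1}=\underline r$. For $t=0,\dots,T-1$, evaluate the gradient $G_t$ at $W_t$ and set
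$$\begin{aligned}
B_t&=\mu B_{t-1}+G_t, & B'_t&=\nu B'_{t-1}+G_t, & C_t&=\mu B_t+B'_t,\\
r_t&=\max\{r_{t-1},\|C_t\|\}, & O_t&=\Phi(C_t/r_t), & W_{t+1}&=W_t-\eta O_t.
\end{aligned}$$

For $\nu=0$, the input $C_t=\mu B_t+G_t$ is Muon's default Nesterov momentum. Every step at which $\|C_t\|$ sets a record is then exactly a Muon step. For $\nu>0$, two buffers are added, as in aggregated momentum [16]. We write $X_t=C_t/r_t$, and in proofs we also define the buffers and $r_t$ at $t=T$.

### 2.3 Kernel and Polynomial Conditions

The limiting kernel is
$$H^\infty_{ij}=x_i^\top x_j\,\frac{\pi-\arccos(x_i^\top x_j)}{2\pi}.$$
We assume that its least eigenvalue $\lambda_0$ is positive. Its largest eigenvalue $\lambda_1$ is at most its trace $n/2$.

**Assumption 1.** There is $\kappa>0$ such that $\Phi(x)\ge\kappa x$ on $[0,1]$.

The tuned map qualifies because $p\ge0.63$ everywhere, and [2] shows that one can take $\kappa=2/3$. Put $\Lambda=\sup_{0<x\le1}\Phi(x)/x$ and $\theta=1-\kappa/\Lambda\in[0,1)$. With $s_j(X)$ denoting the singular values, define
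$$\Psi(X)=\sum_i\frac{c_i}{2i+2}\operatorname{tr}\big((XX^\top)^{i+1}\big)=\sum_j\int_0^{s_j(X)}\Phi(x)\,dx.$$
Then $\nabla\Psi=\Phi$. On the ball $\|X\|\le1$, the function $\Psi$ increases along rays, and
$$\begin{gathered}
\tfrac\kappa2\|X\|^2\le\Psi(X)\le\tfrac\Lambda2\|X\|^2,\qquad \langle X,\Phi(X)\rangle\ge\kappa\|X\|^2,\\
\|\Phi(X)\|\le\Lambda,\qquad \Psi(X)-\langle X,\Phi(X)\rangle\le\theta\Psi(X).
\end{gathered}\tag{1}$$
The trace of a product of two or more matrices is bounded by the product of their Frobenius norms. Hence all derivatives of $\Psi$ have dimension-free bounds on each Frobenius ball.

## 3 Accelerated Training Guarantees

Suppose Assumption 1 holds. Proposition 3.4 supplies constants $A\ge1$, $\ell\in\mathbb N$ and $h_0>0$ that depend only on $\Phi$. Fix $h\in(0,h_0]$. A stage with smoothness parameter $\beta$, gap bound $\Delta$ and radius $R$ uses
$$\eta=h\sqrt{\frac\Delta\beta},\qquad \gamma:=1-\mu=\frac\eta R,\qquad T=\Big\lceil\frac A\gamma\Big\rceil,\qquad \sqrt h\le\frac{\underline r}{\sqrt{\beta\Delta}}\le\frac8{\kappa h}.\tag{2}$$

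**Theorem 3.1 (Wide ReLU networks).** *Let $\chi=\lambda_1/\lambda_0$, $\delta\in(0,1)$ and $R_0^2=3(\|y\|^2+n\alpha^2/2)/\delta$. Starting from $W^{\rm init}$, run successive stages with $\nu=0$ and parameters (2), where $\Delta$ is the loss at the start of the stage,*
$$\beta=2\alpha^2\lambda_1,\qquad R=\frac{2\sqrt\Delta}{\alpha\sqrt{\lambda_0}}.$$
*Thus $1-\mu=h/\sqrt{8\chi}$ throughout. End each stage as soon as the loss is at most $\Delta/4$. There is a constant $c(\Phi,h)$ such that if*
$$m\ge c(\Phi,h)\,\frac{n^3\chi^3}{\lambda_0^4\delta^3}\Big(n+\frac{\|y\|^2}{\alpha^2}\Big),\tag{3}$$
*then with probability at least $1-\delta$ every stage meets its target within its budget. In particular, for every $\varepsilon\in(0,R_0^2)$, loss $\varepsilon$ is reached within*
$$\big\lceil A\sqrt{8\chi}/h\big\rceil\,\big\lceil\log_4(R_0^2/\varepsilon)\big\rceil$$
*steps.*

**Theorem 3.2 (Smooth convex objectives).** *Let $F:\mathbb R^{d\times m}\to\mathbb R$ be convex with $\beta$-Lipschitz gradient, minimizer $W^*$ and minimum $F^*$. Let the initial gap be at most $\Delta_0$, and let $\varepsilon\le\Delta_0/2$. Run stages $i=0,1,\dots$ with $\nu=1-1/\ell$ and $\Delta=8^{-i}\Delta_0$, starting each new stage from the average of $W_1,\dots,W_T$ in the previous one.*

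1. *If $F$ is $(\beta/\chi)$-strongly convex, take $R=\sqrt{2\chi\Delta/\beta}$. The gap is at most $\varepsilon$ after $\mathcal O(\sqrt\chi\log(\Delta_0/\varepsilon))$ steps.*
2. *If $\{F\le F^*+\Delta_0\}$ lies within distance $R$ of $W^*$, use this $R$. The gap is at most $\varepsilon$ after $\mathcal O(R\sqrt{\beta/\varepsilon})$ steps.*

*The implied constants depend only on $\Phi$ and $h$. For quadratic $F$ one may take $\nu=0$.*

The next result needs no running maximum, floor or restart. Its step is scaled by the approximate dual norm, as in steepest descent [17].

**Theorem 3.3 (Instantaneous normalization).** *There is an absolute constant $\zeta\in(0,1)$ with the following property. Let $F$ have $\beta$-Lipschitz gradient and be $(\beta/\chi)$-strongly convex, and put $k=\min\{d,m\}$. Let $\Phi$ consist of $K$ classical steps $p(s)=(3-s)/2$, where $K$ is the least integer with $\Lambda=(3/2)^K\ge\zeta^{-2}k^{3/2}\sqrt\chi$. Starting from $B_{-1}=0$, run*
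$$B_t=\mu B_{t-1}+G_t,\quad C_t=\mu B_t+G_t,\quad O_t=\Phi\big(C_t/\|C_t\|\big),\quad W_{t+1}=W_t-\eta\langle C_t,O_t\rangle O_t,$$
*with $O_t=0$ if $C_t=0$. For $\eta=1/(2\sqrt k\Lambda\beta)$ and $\gamma=1-\mu=\sqrt{\eta\beta/\chi}$,*
$$F(W_t)-F^*\le16\,(1-\gamma/64)^t\,(F(W_0)-F^*),\qquad \gamma^{-1}=\mathcal O(k\chi^{3/4}).$$

Theorems 3.1 and 3.2 are proved in Section 4, and Theorem 3.3 in Appendix B.3.

**Scope: the role of the normalizer.** On diagonal matrices with entries $s_i$, put $x=s/\|s\|$. For $j\ne i$, the derivative of $\Phi(x_i)$ with respect to $s_j$ is $-\Phi'(x_i)x_ix_j/\|s\|$. This is not symmetric in $i$ and $j$, so the usual normalized map is not a gradient field. A monotone normalizer limits the resulting energy gain to a constant factor per stage.

At the largest floor allowed in (2), the proof shows that no record occurs. The algorithm then coincides with the stabilized rule $C_t/\max\{\|C_t\|,\underline r\}$. We make no claim for the exact algorithm of [2], which has no floor, no restarts and no Nesterov term.

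**Why the polynomial matters.** For fixed $r$, the flow $\dot W=-\Phi(C/r)$, $\dot C=\nabla F(W)$ conserves $F(W)+r\Psi(C/r)$. Discretization produces an error quadratic in the first difference of $C$, which is essentially the gradient. For nonconvex $\Psi$ this error has no sign, and Nesterov momentum dissipates only *differences* of gradients. Because $\Psi$ is a polynomial, the error can be moved onto second differences of $C$.

### 3.1 Progress in One Stage

**Proposition 3.4.** *There are $A$, $\ell$ and $h_0$, depending only on $\Phi$, for which the following holds. Let $F$ be convex with $\beta$-Lipschitz gradient and minimizer $W^*$, and let $F(W_0)-F^*\le\Delta$. Suppose there are an orthogonal projection $\Pi$ and a radius $R\ge\sqrt{\Delta/\beta}$ such that $\nabla F$ takes values in the range of $\Pi$ and*
$$\|\Pi(W-W^*)\|\le R\quad\text{whenever }F(W)-F^*\le\Delta.$$
*Run Algorithm 1 with parameters (2) and $h\le h_0$. Take $\nu=1-1/\ell$, or alternatively $\nu=0$ if $F$ is quadratic. If $\|G_t-\nabla F(W_t)\|\le\gamma\sqrt{\beta\Delta}$ for all $t\le T$, then*
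$$\frac1T\sum_{t=1}^T\big(F(W_t)-F^*\big)\le\frac\Delta8.$$

### 3.2 From a Discrete Chain Rule to Dissipation

Choose $b_0,\dots,b_q$ such that
$$\sum_{j=0}^q b_j\big(\psi(1-j)-\psi(-j)\big)=\psi'(0)\quad\text{for all polynomials $\psi$ of degree at most }q+1.\tag{4}$$
This is possible because the $q+1$ differences vanish simultaneously only for constant $\psi$. Taking $\psi(s)=s$ and $\psi(s)=s^2$ gives $\sum_jb_j=1$ and $\sum_jjb_j=\frac12$. In the next two lemmas and their proofs, $c$ denotes constants that depend only on $\Phi$.

**Lemma 3.5 (Discrete chain rule).** *Let $C_0,\dots,C_N$ be arbitrary, and let $C_t=0$ and $r_t=\underline r$ for $t<0$. Define $r_t$, $X_t$ and $O_t$ as in Algorithm 1, and put*
$$U_t=C_t-C_{t-1},\qquad Z_t=U_{t+1}-U_t,\qquad \bar U=\max_{t\le N}\|U_t\|,\qquad V=\log(r_N/\underline r).$$
*With sums over all integers $t<N$,*
$$\begin{aligned}
r_N\Psi(X_N)\le{}&\sum_{t<N}\Big[\langle O_t,U_{t+1}\rangle-\sum_jjb_j\langle O_{t-j},Z_t\rangle+\theta\Psi(X_t)(r_{t+1}-r_t)\Big]\\
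&+\frac c{\underline r}\sum_{t<N}\|Z_t\|^2+c\,\bar U(1+V),
\end{aligned}\tag{5}$$
$$\sum_{t<N}\|\partial^{q+1}O_t\|^2\le\frac c{\underline r^2}\sum_{t<N}\|Z_t\|^2+cV^2.\tag{6}$$

The term linear in $Z_t$ is the price of the correction. The next lemma absorbs it, up to a quantity controlled by (6).

**Lemma 3.6 (Momentum absorbs the correction).** *There is an integer $\ell\ge2$, depending only on $\Phi$, with the following property. Let $F$ be convex with $1$-Lipschitz gradient. Let $\nu=1-1/\ell$, or alternatively $\nu=0$ if $F$ is quadratic. For any sequence $(W_t)_{t\in\mathbb Z}$ with finitely many nonzero steps $S_t=W_{t+1}-W_t$, put*
$$g_t=\nabla F(W_t),\qquad D_t=g_{t+1}-g_t,\qquad \bar D_t=\sum_{i\ge0}\nu^iD_{t-i}.$$
*Then*
$$\sum_t\sum_jjb_j\langle S_{t-j},D_t+\bar D_t-\bar D_{t-1}\rangle\le\sum_t\langle S_t,\bar D_t\rangle+c\sum_t\|\partial^{q+1}S_t\|^2.\tag{7}$$

The proofs are in Appendices B.1 and B.2.

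## 4 Proof of the Accelerated Guarantees

We first derive an energy inequality under provisional bounds, and then show that the inequality maintains those bounds. A final identity converts bounded dissipation into small average loss.

*Proof of Proposition 3.4.* After rescaling, $\beta=\Delta=1$ and $F^*=0$. Then $\eta=h$, $R\ge1$ and $\gamma=h/R$. Write $F_t=F(W_t)$ and $\rho_t=1+hr_t$, and use the notation of both lemmas. Define
$$\Theta_0=2+\frac\Lambda2,\qquad \bar\rho=\max\Big\{1+\frac8\kappa,\ \Big(\frac{2\Theta_0}\kappa\Big)^{2/(1-\theta)}\Big\},\qquad \Omega=\Theta_0\bar\rho.$$
Fix $A\ge1$ so large that
$$\frac{6\Omega^2}A+\frac{2\Omega(\Omega+\Lambda)}{\sqrt{\kappa A}}\le\frac1{16}.\tag{8}$$
These constants depend only on $\Phi$. So do the constants in $\mathcal O(\cdot)$ in this proof, which are in particular independent of $h$ and $R$. We choose $h_0$ last.

**Energy inequality.** Let $N\le T$, and suppose that $F_t\le2\Omega$ and $\rho_t\le2\Omega$ for $0\le t\le N$. We claim that for small $h$,
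$$F_N+hr_N\Psi(X_N)+\gamma h\sum_{t=0}^{N-1}\langle C_t,O_t\rangle\le2+\theta\sum_{t=0}^{N-1}\Psi(X_t)(\rho_{t+1}-\rho_t).\tag{9}$$

Since $\|g_t\|^2\le2F_t$, the quantities $G_t$, $B'_t$ and $\gamma B_t$ are $\mathcal O(1)$. Hence $\bar U=\mathcal O(1)$, which uses only the bound on $F_t$. The bound on $\rho_N$ gives $V=\mathcal O(\log(1/h))$.

Extend the trajectory by $W_t=W_0$ for $t<0$ and $W_t=W_N$ for $t>N$. Then $S_t=-hO_t$ for every $t<N$. For $-1\le t<N$, with the convention $0^0=1$, the recursions give
$$\mu(B_{t+1}-B_t)=G_{t+1}-\gamma B_{t+1},\qquad B_{t+1}=C_t+\mathcal O(1),\qquad B'_{t+1}-B'_t=\bar D_t+\mathcal O(\gamma+\nu^{t+1}).$$
Therefore, for $0\le t<N$,
$$\begin{aligned}
U_{t+1}&=g_{t+1}+\bar D_t-\gamma C_t+\mathcal O(\gamma+\nu^{t+1}),\\
Z_t&=D_t+\bar D_t-\bar D_{t-1}+\mathcal O(\gamma+\nu^t).
\end{aligned}\tag{10}$$
The error terms sum to $\mathcal O(1)$ because $\gamma N\le2A$. Put $\mathcal S=\sum_t\|D_t\|^2$. Young's convolution inequality and $Z_{-1}=\mathcal O(1)$ give $\sum_{t<N}\|Z_t\|^2=\mathcal O(1+\mathcal S)$.

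Multiply (5) by $h$, substitute (10), and use $h/\underline r\le\sqrt h$. Then add the standard inequality for smooth convex functions,
$$F_{t+1}-F_t\le\langle g_{t+1},S_t\rangle-\tfrac12\|D_t\|^2,\tag{11}$$
summed over $0\le t<N$. The terms $\langle g_{t+1},S_t\rangle$ cancel. The left side of (9) is thus at most
$$\begin{aligned}
&F_0+\theta\sum_{t=0}^{N-1}\Psi(X_t)(\rho_{t+1}-\rho_t)-\tfrac12\mathcal S+\mathcal O\big(\sqrt h\,(1+\mathcal S)\big)\\
&\qquad+\sum_{t<N}\Big[\sum_jjb_j\langle S_{t-j},D_t+\bar D_t-\bar D_{t-1}\rangle-\langle S_t,\bar D_t\rangle\Big].
\end{aligned}$$
Extending the last sum to all $t$ adds at most $q$ terms of size $\mathcal O(h)$. By (7) and (6), the extended sum is at most
$$c\sum_t\|\partial^{q+1}S_t\|^2\le ch^2\sum_{t<N}\|\partial^{q+1}O_t\|^2+\mathcal O(h^2)=\mathcal O\big(h(1+\mathcal S)\big).$$
For small $h$, all errors together are at most $\frac12(1+\mathcal S)$. Since $F_0\le1$, this proves (9).

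**Trajectory containment.** We show by induction that $F_N\le\Omega$ and $\rho_N\le\Omega$ for all $N\le T$. Initially $F_0\le1$ and $\rho_{-1}\le1+8/\kappa$.

Suppose the bounds hold before time $N$. A step has length at most $h\Lambda$, so $F_N\le2\Omega$ for small $h$. Also
$$0\le\rho_{t+1}-\rho_t\le h\|U_{t+1}\|=\mathcal O(h)\qquad(t<N),\tag{12}$$
so $\rho_N\le2\Omega$. Thus (9) holds at every time up to $N$. Put
$$\Theta_t=\Theta_0+\theta\sum_{s=0}^{t-1}\Psi(X_s)(\rho_{s+1}-\rho_s).$$
By (9) and $\Psi(X_t)\le\Lambda/2$, we have $F_t+\rho_t\Psi(X_t)\le\Theta_t$ for $t\le N$. Let $\theta'=(1+\theta)/2$. The inequality $1+\theta z\le(1+z)^{\theta'}$ holds for small $z\ge0$, so (12) gives
$$\Theta_{t+1}\le\Theta_t\Big(1+\theta\,\frac{\rho_{t+1}-\rho_t}{\rho_t}\Big)\le\Theta_t\Big(\frac{\rho_{t+1}}{\rho_t}\Big)^{\theta'}.$$
Consequently $\Theta_t\le\Theta_0\rho_t^{\theta'}$ for $t\le N$.

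If $r_N=\underline r$, then $\rho_N\le\bar\rho$. Otherwise some $t\le N$ has $r_t=r_N$ and $\|X_t\|=1$. At that time (1) gives $\frac\kappa2\rho_N\le\Theta_0\rho_N^{\theta'}$, and again $\rho_N\le\bar\rho$. In both cases $F_N\le\Theta_N\le\Omega$, which completes the induction.

This also justifies the remark on the largest floor. If $\underline r=8/(\kappa h)$, then at a first record the left side of (9) would be at least $4$, while the right side would be $2+\mathcal O(h)$.

**Decrease of the loss.** By (1) and $hr_t\le\Omega$, we have $h\langle C_t,O_t\rangle\ge\kappa h^2\|C_t\|^2/\Omega$. The right side of (9) is at most $\Omega$. Taking $N=T$ and applying Cauchy–Schwarz gives
$$\frac1T\sum_{t=0}^{T-1}h\|C_t\|\le\frac\Omega{\sqrt{\kappa A}}.\tag{13}$$
Let $Y_t=\Pi(W_t-W^*)$. By convexity, $F\le1$ at $W^*+(W_t-W^*)/\Omega$, so $\|Y_t\|\le\Omega R$. Convexity also gives $\langle g_t,Y_t\rangle\ge F_t$. Therefore
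$$\begin{aligned}
\langle B_{t+1},Y_{t+1}\rangle-\langle B_t,Y_t\rangle&=\langle G_{t+1}-\gamma B_t,Y_{t+1}\rangle+\langle B_t,\Pi S_t\rangle\\
&\ge F_{t+1}-\Omega h-(\Omega+\Lambda)h\|B_t\|.
\end{aligned}$$
For small $h$ we have $\|B_t\|\le2\|C_t\|+\mathcal O(1)\le3\Omega/h$, and so $|\langle B_t,Y_t\rangle|\le3\Omega^2/\gamma$. Average over $0\le t<T$ and use (13) and (8):
$$\frac1T\sum_{t=1}^TF_t\le\frac{6\Omega^2}A+\frac{2\Omega(\Omega+\Lambda)}{\sqrt{\kappa A}}+\mathcal O(h)\le\frac18.\qquad\square$$

*Proof of Theorem 3.2.* Apply Proposition 3.4 with $\Pi=I$. In the second case, smoothness implies $R\ge\sqrt{2\Delta_0/\beta}$, as required. By convexity, each stage divides the gap bound by eight. In the first case every stage has $\lceil A\sqrt{2\chi}/h\rceil$ steps. In the second, stage $i$ has at most $2Ah^{-1}R\sqrt{8^i\beta/\Delta_0}$ steps, and we sum this geometric series over the stages with $8^{-i}\Delta_0>\varepsilon$. $\square$

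*Proof of Theorem 3.1.* Constants may now depend on $\Phi$ and $h$. Let $c_1\le1/10$ be a small constant, chosen at the end, and set
$$\xi=c_1\alpha\sqrt{\lambda_0/\chi},\qquad R_{\mathbb B}=\frac{8A\Lambda R_0}{\alpha\sqrt{\lambda_0}},\qquad \mathbb B=\{W:\|W-W^{\rm init}\|\le R_{\mathbb B}\}.$$

**Stability near initialization.** We use the gate-counting argument of [2,18]. For $b>0$, each of the following events has probability at least $1-\delta/3$.

1. $\|e(W^{\rm init})\|\le R_0$. This is Markov's inequality, since the second moment is $\|y\|^2+n\alpha^2/2$.
2. Every entry of $\alpha^{-2}J(W^{\rm init})J(W^{\rm init})^\top-H^\infty$ is at most $\lambda_0/(4n)$ in absolute value. This follows from Hoeffding's inequality, since (3) implies $m\ge8n^2\lambda_0^{-2}\log(6n^2/\delta)$.
3. At most $3nmb/\delta$ pairs $(i,j)$ have $|x_i^\top w_j^{\rm init}|\le b$. This is again Markov's inequality.

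Work on their intersection. Apart from the pairs in the third event, a gate can change only if its neuron moves by more than $b$. For $W\in\mathbb B$, at most $R_{\mathbb B}^2/b^2$ neurons do so. Taking $b=\delta c_1^2\lambda_0/(6n\chi)$ and using (3) gives
$$\|J(W)-J(W^{\rm init})\|^2\le\alpha^2\Big(\frac{3nb}\delta+\frac{nR_{\mathbb B}^2}{mb^2}\Big)\le\xi^2\qquad(W\in\mathbb B).\tag{14}$$
Together with the second event, this places the spectrum of $J(W)J(W)^\top$ in $[\alpha^2\lambda_0/2,\beta]$ throughout $\mathbb B$.

**Induction over stages.** Suppose all earlier stages met their targets. Consider a stage starting at $W_0$ with $\Delta=L(W_0)>0$, and continue it for its full budget. Its path length is at most $T\eta\Lambda\le2A\Lambda R$. The radius $R$ at least halves from one stage to the next, so all iterates so far lie in $\mathbb B$.

Put $\tilde e(W)=e(W_0)-J(W_0)(W-W_0)$ and $F=\frac12\|\tilde e\|^2$. This quadratic has minimum zero and satisfies the conditions on $F$ in Proposition 3.4, with $\Pi$ the projection onto the row space of $J(W_0)$. Integrating the Jacobian along a segment and using (14) gives
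$$\|e(W_t)-\tilde e(W_t)\|\le4A\Lambda\xi R=\mathcal O\big(c_1\sqrt{\Delta/\chi}\big).\tag{15}$$
The path-length bound also gives $\|\tilde e(W_t)\|=\mathcal O(\sqrt{\chi\Delta})$. Hence
$$\|G(W_t)-\nabla F(W_t)\|\le\sqrt\beta\,\|e(W_t)-\tilde e(W_t)\|+2\xi\|\tilde e(W_t)\|=\mathcal O\big(c_1\alpha\sqrt{\lambda_0\Delta}\big).$$
For small $c_1$ this is at most $\frac h2\alpha\sqrt{\lambda_0\Delta}=\gamma\sqrt{\beta\Delta}$. Proposition 3.4 then yields some $t\le T$ with $F(W_t)\le\Delta/8$. By (15), $L(W_t)\le\Delta/4$ when $c_1$ is small enough. $\square$

## 5 Conclusion

Muon's five tuned Newton–Schulz steps are compatible with optimal acceleration. They form the gradient of a polynomial potential, and this structure gives an energy inequality that alignment alone does not. With a running-maximum normalizer, the inequality yields the square-root rate on wide ReLU networks and, with a second buffer, on all smooth strongly convex objectives. With the instantaneous normalizer, logarithmically many classical steps give the exponent $3/4$.

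**Future work.** It remains to find (i) constants of practical size for the tuned map, (ii) the best exponent in Theorem 3.3, and (iii) an analysis that combines acceleration with the preconditioning gains of orthogonalization.

## A Comparison with Earlier Rates

Constants, failure probabilities and initial gaps are suppressed. NS stands for Newton–Schulz.

| Reference | Update | Objective | Steps |
|---|---|---|---|
| [3] | Heavy ball, no orthogonalization | Wide ReLU network | $\sqrt\chi\log(1/\varepsilon)$ |
| [2] | Tuned NS, instantaneous norm | Wide ReLU network | $n^{3/2}/((1-\mu)\lambda_0\sqrt\varepsilon)$ |
| Theorem 3.1 | Tuned NS, running maximum | Wide ReLU network | $\sqrt\chi\log(1/\varepsilon)$ |
| Theorem 3.2 | The same, with two buffers | Smooth strongly convex | $\sqrt\chi\log(1/\varepsilon)$ |
| Theorem 3.2 | The same, with two buffers | Smooth convex | $R\sqrt{\beta/\varepsilon}$ |
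| Theorem 3.3 | Classical NS, instantaneous norm | Smooth strongly convex | $k\chi^{3/4}\log(1/\varepsilon)$ |

Up to constants, the width (3) is that of [2] multiplied by $\chi^3/n$. We have not optimized it.

## B Supporting Proofs

### B.1 The discrete chain rule

*Proof of Lemma 3.5.* Put $v_t=\log(r_{t+1}/r_t)\ge0$, so that $\sum_{t<N}v_t=V$. All arguments of $\Phi$ and $\Psi$ below have norm at most $2q+3$, so their derivatives are bounded by $c$.

**Part 1.** For $t<N$ and $0\le j\le q+1$,
$$C_{t-j}-(C_t-jU_t)=\sum_{i=1}^{j-1}(j-i)Z_{t-i},\qquad \Big\|X_{t-j}-\frac{C_{t-j}}{r_{t+1}}\Big\|\le1-\frac{r_{t-j}}{r_{t+1}}\le\sum_{i=0}^jv_{t-i}.$$
Therefore
$$\Big\|O_{t-j}-\Phi\Big(\frac{C_t-jU_t}{r_{t+1}}\Big)\Big\|\le c\,\omega_t,\qquad \omega_t:=\sum_{i=0}^{q+1}\Big(\frac{\|Z_{t-i}\|}{\underline r}+v_{t-i}\Big).\tag{16}$$
The subtracted term is a polynomial in $j$ of degree at most $q$, so its difference of order $q+1$ vanishes. Hence $\|\partial^{q+1}O_t\|\le c\,\omega_t$. Squaring, summing and using $\sum_tv_t^2\le V^2$ proves (6).

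**Part 2.** Define the corrected potential
$$Q(X,Y)=\sum_{j=0}^qb_j\Psi(X-jY).$$
Then $Q(X,0)=\Psi(X)$. Applying (4) to $\psi(s)=\Psi(X+sY)$ gives the exact identity
$$Q(X+Y,Y)-Q(X,Y)=\langle\Phi(X),Y\rangle.\tag{17}$$
Let $\mathcal Q(C,U,r)=rQ(C/r,U/r)$. This vanishes at $(C_{-1},U_{-1},r_{-1})$. Its value at $(C_N,U_N,r_N)$ is within $c\bar U$ of $r_N\Psi(X_N)$.

**Part 3.** We pass from $(C_t,U_t,r_t)$ to $(C_{t+1},U_{t+1},r_{t+1})$ in three moves.

First increase $r$. At $(X,Y)=(C_t/r,U_t/r)$, the derivative of $\mathcal Q$ in $r$ is
$$Q-\langle\nabla_XQ,X\rangle-\langle\nabla_YQ,Y\rangle\le\Psi(X)-\langle X,\Phi(X)\rangle+c\|Y\|\le\theta\Psi(X_t)+c\bar U/r.$$
The last step uses (1) and monotonicity along rays. This move contributes at most $\theta\Psi(X_t)(r_{t+1}-r_t)+c\bar Uv_t$.

Next replace $U_t$ by $U_{t+1}$. We have $\nabla_YQ=-\sum_jjb_j\Phi(X-jY)$. By Taylor's formula and (16), this move contributes at most
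$$-\sum_jjb_j\langle O_{t-j},Z_t\rangle+c\,\omega_t\|Z_t\|.$$

Finally replace $C_t$ by $C_t+U_{t+1}$. By (17), the contribution is exactly $\langle\Phi(C_t/r_{t+1}),U_{t+1}\rangle$, which is at most $\langle O_t,U_{t+1}\rangle+c\bar Uv_t$.

Since $\|Z_t\|\le2\bar U$, we have
$$\sum_{t<N}\omega_t\|Z_t\|\le\frac c{\underline r}\sum_{t<N}\|Z_t\|^2+c\bar UV.$$
Summing the three moves over $t<N$ proves (5). $\square$

### B.2 Dissipation by momentum

*Proof of Lemma 3.6.* Write $\|z\|_{\rm seq}^2=\sum_t\|z_t\|^2$ and $P_j=\sum_t\langle\bar D_t,S_{t-j}\rangle$.

**Part 1.** Since $D_t=\bar D_t-\nu\bar D_{t-1}$, the left side of (7) equals
$$\sum_jjb_j\big[2(P_j-P_{j-1})+(1-\nu)P_{j-1}\big].$$
Put $c_0=(q+1)\sum_jj|b_j|$. Because $\sum_jjb_j=\frac12$, this expression is at most $\frac{1-\nu}2P_0+c_0\max_{1\le j\le q}|P_j-P_{j-1}|$. It therefore suffices to prove $P_0\ge0$ and
$$|P_j-P_{j-1}|\le\frac{P_0}{2c_0}+c\,\|\partial^{q+1}S\|_{\rm seq}^2\qquad(1\le j\le q).\tag{18}$$

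**Part 2.** Let $F$ be quadratic and $\nu=0$. Put $z_t=(\nabla^2F)^{1/2}S_t$, so that $P_j=\sum_t\langle z_t,z_{t-j}\rangle$ and $P_0=\|z\|_{\rm seq}^2$. Cauchy–Schwarz, followed by Parseval's identity and Hölder's inequality, gives
$$|P_j-P_{j-1}|\le\|z\|_{\rm seq}\|\partial z\|_{\rm seq}\le\|z\|_{\rm seq}^{2-1/(q+1)}\,\|\partial^{q+1}z\|_{\rm seq}^{1/(q+1)}.$$
Young's inequality and $\nabla^2F\preceq I$ yield (18).

**Part 3.** Now let $F$ be general and $\nu=1-1/\ell$. The weights $\pi_i=\nu^i/\ell$ sum to one, and $\bar D_t=g_{t+1}-\sum_{i\ge0}\pi_ig_{t-i}$. Define
$$\mathcal D_{s,t}=F(W_s)-F(W_t)-\langle g_t,W_s-W_t\rangle\ge0,\qquad \Gamma_l=\sum_t\mathcal D_{t+l,t}.$$
Each $\Gamma_l$ is finite and grows at most linearly in $|l|$. Put
$$\phi_t(l)=\sum_{i\ge0}\pi_i\mathcal D_{t+1+l,\,t-i}-\mathcal D_{t+1+l,\,t+1}.$$
The terms $F(W_{t+1+l})$ cancel, so $\phi_t(l)$ equals $\langle\bar D_t,W_{t+1+l}\rangle$ plus a quantity independent of $l$. Summing $\phi_t(0)-\phi_t(-1)$ over $t$ gives
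$$P_0=\Gamma_{-1}+\sum_{i\ge0}\pi_i(\Gamma_{i+1}-\Gamma_i)=\Gamma_{-1}+\ell^{-2}\sum_{l\ge1}\nu^{l-1}\Gamma_l.\tag{19}$$
By (11), $P_0\ge\Gamma_{-1}\ge\frac12\|D\|_{\rm seq}^2$, and so $\|\bar D\|_{\rm seq}\le\ell\sqrt{2P_0}$. Since $\nu^l\ge\frac14$ for $l\le\ell$, identity (19) also gives
$$\sum_{l=0}^{\ell-1}\sum_t|\phi_t(l)|\le\sum_{l=0}^{\ell-1}\Big(\Gamma_l+\sum_{i\ge0}\pi_i\Gamma_{l+1+i}\Big)\le8\ell^2P_0.\tag{20}$$

**Part 4.** There is a constant $c_q$ such that, for all sufficiently large $\ell$ and all polynomials $\psi$ of degree at most $q+1$,
$$\max_{[-\ell,\ell]}|\psi''|\le c_q\,\ell^{-3}\sum_{l=0}^{\ell-1}|\psi(l)|.\tag{21}$$
To see this, rescale to $[-1,1]$. The Riemann sums converge to the $L^1[0,1]$ norm uniformly on the unit sphere of this finite-dimensional space, on which all norms are equivalent.

Take such an $\ell\ge q+2$. We have $\partial^{q+2}\phi_t(l)=\langle\bar D_t,\partial^{q+1}S_{t+l}\rangle$. Let $\psi_t$ be the polynomial of degree at most $q+1$ that interpolates $\phi_t$ at the first $q+2$ integers of $[-\ell,\ell]$. By repeated summation, at every integer of this interval,
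$$|\phi_t-\psi_t|\le c_\ell\,\|\bar D_t\|\sum_{|l|\le\ell}\|\partial^{q+1}S_{t+l}\|,$$
where $c_\ell$ denotes constants that depend only on $q$ and $\ell$. Moreover,
$$P_{j-1}-P_j=\sum_t\big[\phi_t(1-j)-2\phi_t(-j)+\phi_t(-1-j)\big].$$
Apply (21) to each $\psi_t$, sum over $t$, and use (20):
$$\begin{aligned}
|P_j-P_{j-1}|&\le\frac{8c_q}\ell P_0+c_\ell\|\bar D\|_{\rm seq}\|\partial^{q+1}S\|_{\rm seq}\\
&\le\frac{8c_q+1}\ell P_0+c_\ell\|\partial^{q+1}S\|_{\rm seq}^2.
\end{aligned}$$
Fixing $\ell\ge2c_0(8c_q+1)$ proves (18). $\square$

### B.3 Instantaneous normalization

*Proof of Theorem 3.3.* Normalize $\beta=1$ and $F^*=0$. Keep the notation $F_t,g_t,D_t,S_t$, and put $r_t=\|C_t\|$. All implied constants in this proof are absolute.

**Part 1.** The map $\phi(x)=x(3-x^2)/2$ sends $[0,1]$ onto itself, with $0\le\phi'\le3/2$. For $x<1$,
$$\frac{\phi^2}{1-\phi^2}=\frac{x^2}{1-x^2}\cdot\frac{(3-x^2)^2}{(1-x^2)(4-x^2)}\ge\frac94\cdot\frac{x^2}{1-x^2}.$$
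Hence $1-\Phi(x)\le(1+\Lambda^2x^2)^{-1}$. For the analysis, set $\Phi=1$ on $[1,\infty)$. Then $\Phi$ is nondecreasing and $\Lambda$-Lipschitz, and $\int_0^\infty(1-\Phi)\le2/\Lambda$. Define
$$N_r(B)=r\sum_j\int_0^{s_j(B)/r}\Phi(x)\,dx,\qquad N_0(B)=\|B\|_*,\qquad \mathcal K_r=\tfrac12N_r^2.$$

We use two published facts. Summing an even, convex, differentiable function over the singular values gives a convex function, whose gradient applies the derivative to the singular values [19]. A real function that vanishes at zero, applied to the singular values, keeps its Lipschitz constant in the Frobenius norm [20]. Thus $N_r$ is convex and $\sqrt k$-Lipschitz. For $r>0$ its gradient is $(\Lambda/r)$-Lipschitz, and $\nabla N_{r_t}(C_t)=O_t$ when $C_t\ne0$.

Put $\iota=2k/\Lambda$. Since $0\le x\Phi(x)-\int_0^x\Phi\le2/\Lambda$,
$$N_r\le N_0,\qquad |N_r-N_{r'}|\le\iota|r-r'|,\qquad |\langle C_t,O_t\rangle-N_{r_t}(C_t)|\le\iota r_t.\tag{22}$$
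The parameters satisfy $k\eta\le\zeta^2$, $\iota\le2\zeta^2$, $\iota\sqrt{k\eta}\le2\zeta^2\gamma$ and $\gamma\le\sqrt\eta$.

**Part 2.** We have $B_{t+1}=C_t+D_t$ and $N_{r_t}(C_t)\le\sqrt k\,r_t$. Smoothness and then convexity give
$$\begin{aligned}
\mathcal K_{r_t}(B_{t+1})&\le\mathcal K_{r_t}(C_t)+N_{r_t}(C_t)\langle O_t,D_t\rangle+\tfrac12(\sqrt k\Lambda+k)\|D_t\|^2\\
&\le\mu^2\mathcal K_{r_t}(B_t)+N_{r_t}(C_t)\langle O_t,g_{t+1}\rangle+\frac{\|D_t\|^2}{2\eta}.
\end{aligned}\tag{23}$$
The second line uses $C_t-\mu B_t=g_t$ and $N_r(\mu B)\le\mu N_r(B)$. Both lines also hold when $C_t=0$.

Let $\Sigma_t=F_t+\eta\|B_t\|_*^2$. From $\|g_t\|^2\le2F_t$ and the recursions, we obtain in turn
$$\begin{gathered}
\|C_t\|_*=\mathcal O\big(\sqrt{\Sigma_t/\eta}\big),\qquad \|S_t\|=\mathcal O\big(\zeta\sqrt{\Sigma_t}\big),\qquad \|g_{t+1}\|=\mathcal O\big(\sqrt{\Sigma_t}\big),\\
\|B_{t+1}\|_*=\mathcal O\big(\sqrt{\Sigma_t/\eta}\big),\qquad |r_{t+1}-r_t|\le\|g_{t+1}+D_t-\gamma B_{t+1}\|=\mathcal O\big(\sqrt{\Sigma_t}\big).
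\end{gathered}$$
Put $E_t=F_t+\eta\mathcal K_{r_t}(B_t)$. By (22), $E_t=F_t+\frac\eta2\|B_t\|_*^2+\mathcal O(\zeta^2\Sigma_t)$.

Add $\eta$ times (23) to (11). Two errors arise, from replacing $N_{r_t}(C_t)$ by $\langle C_t,O_t\rangle$ and from replacing $\mathcal K_{r_t}(B_{t+1})$ by $\mathcal K_{r_{t+1}}(B_{t+1})$. By (22), both are $\mathcal O(\iota\sqrt{k\eta}\,\Sigma_t)$. Therefore
$$E_{t+1}\le E_t-\tfrac12\gamma\eta\|B_t\|_*^2+\mathcal O(\zeta^2\gamma\Sigma_t).\tag{24}$$

**Part 3.** Let $M_t=\langle B_t,W_t-W^*\rangle$. Strong convexity gives
$$\gamma|M_t|\le\sqrt{2\eta F_t}\,\|B_t\|\le\tfrac12F_t+\eta\|B_t\|_*^2.$$
We also have $F_{t+1}\ge F_t-\mathcal O(\zeta\Sigma_t)$ and
$$|\langle B_t,S_t\rangle|\le\eta\|B_t\|_*\|C_t\|_*\le\eta\|B_t\|_*^2+\mathcal O(\zeta\Sigma_t).$$
By convexity, $M_{t+1}\ge\mu M_t+\mu\langle B_t,S_t\rangle+F_{t+1}$. Combining these bounds,
$$M_{t+1}-M_t\ge\tfrac12F_t-2\eta\|B_t\|_*^2-\mathcal O(\zeta\Sigma_t).\tag{25}$$
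For small $\zeta$, the function $\mathcal V_t=E_t-\gamma M_t/8$ lies between $\Sigma_t/4$ and $2\Sigma_t$. By (24) and (25),
$$\mathcal V_{t+1}\le\mathcal V_t-\gamma\Sigma_t/32\le(1-\gamma/64)\mathcal V_t.$$
Finally $\Sigma_0\le(1+2k\eta)F_0\le2F_0$, so $F_t\le16(1-\gamma/64)^tF_0$. The choice of $K$ gives $\gamma^{-1}=(2\sqrt k\Lambda\chi)^{1/2}=\mathcal O(k\chi^{3/4})$. $\square$
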